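\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\poly}{poly}
\newcommand{\eps}{\epsilon}

\title{When Adaptivity Cannot Be Removed:\\ Pass Bounds for Greedy Pivoting and Adaptive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive sampling selects $k$ rows of a matrix in sequence, each with probability proportional to the $p$th power of its distance from the span of the earlier ones. The limit $p=\infty$ is the greedy rule behind pivoted QR. Mahabadi, Razenshteyn, Woodruff and Zhou presented one-pass streaming algorithms for $p\in\{1,2\}$. We show that adaptivity cannot be removed for large $p$, or for approximate forms of the greedy rule, even on insertion-only streams of rows.

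We consider integer matrices with $n\ge k^3$ rows and $B$-bit entries, and algorithms that must output indices of true rows. Our lower bounds apply to $o(n/k^3)$ bits of space, while our pivoting algorithms store $\poly(k,B)$ rows. Up to logarithmic factors, the optimal number of passes is
\begin{itemize}
\item $\min\{k,\sqrt{k/\eps}\}$ for $(1+\eps)$-approximate greedy pivoting, when $\eps\le1$ and $B=\Theta(\log n)$;
\item $k/\alpha^2$ for $\alpha$-approximate greedy pivoting, when $\alpha\le\sqrt k$ and $B\ge k$;
\item $k/\alpha^2$ for Gaussian elimination with multipliers at most $\alpha\le\sqrt k$, already for $B=\Theta(\log n)$.
\end{itemize}
For adaptive sampling with fixed $p$, on matrices with $k$ columns, $k^{O(p)}$ rows and $B=\Theta(k\log k)$, the space needed for $r$ passes is $(k/r)^{p/2}$ up to a factor $k^{O(1)}$ whose exponent does not depend on $p$. For greedy pivoting with large $\alpha$ and short entries, our bounds leave a gap of a factor $\alpha$.
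\end{abstract}

\section{Introduction}
Many methods for summarizing a matrix $A\in\mathbb R^{n\times d}$ pick $k$ rows, or \emph{pivots}, one at a time. Call the distance from a row to the span of the pivots so far its \emph{residual}. The greedy rule picks the row of largest residual. It is the pivoting rule of rank-revealing QR \cite{BG65}, applied to rows, and the standard heuristic for volume maximization \cite{CM09}. Adaptive sampling \cite{DRVW06,DV07} instead picks a row with probability proportional to the $p$th power of its residual. Each pick changes all residuals, so the obvious streaming implementation of either rule makes $k$ passes.

Mahabadi, Razenshteyn, Woodruff and Zhou \cite{MRWZ20} argued that this sequential behavior can be avoided. They present one-pass turnstile algorithms for $p\in\{1,2\}$ with space $\poly(d,k,\log n)$. For volume maximization they also imitate an $\alpha$-approximate greedy rule in one pass, with noisy rows, but there the space is $\tilde O(ndk^2/\alpha^2)$.

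This raises two questions. Does the removal of adaptivity extend to large $p$? Can the approximate greedy rule be run in few passes and small space, at least when whole rows arrive and nothing is deleted? We answer both in the negative, and in several regimes we determine the cost of adaptivity up to logarithmic factors.

\subsection{Our Contributions}
Throughout, $A\in\mathbb Z^{n\times d}$ has rank at least $k$ and entries of magnitude at most $2^B$, where $B\ge2\log(3d)$. Its rows arrive in the same arbitrary order in every pass, and the output is a sequence of $k$ row indices. All lower bounds assume $n\ge k^3$ and use $d=k$. They hold for randomized algorithms with unbounded running time. We write $r\ge1$ for the number of passes and $c>0$ for a small absolute constant.

\paragraph{Greedy pivoting.}
A sequence is \emph{$\alpha$-greedy} if each pivot has residual at least $1/\alpha$ times the largest residual at that step. This relaxation retains the volume guarantee \cite{CM09} and the convergence rates \cite{Gil26} of the exact rule, up to factors depending on $\alpha$.

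For entries bounded by $\poly(n)$, the core-set of Woodruff and Yasuda \cite{WY22} gives $\alpha=O(\sqrt{d\log n})$ in one pass. For constant $\alpha$, decreasing thresholds as in \cite{BV14} spend one pass on each scale of the residuals. However, even matrices with small entries can have $\Omega(k)$ scales. We know of no earlier superconstant lower bound on the number of passes.

\begin{theorem}\label{thm:greedy}
Let $\alpha\ge1$ and $\delta=\min\{\alpha-1,1\}$, with $1/\delta=\infty$ if $\alpha=1$.
\begin{enumerate}
\item[(a)] An $r$-pass algorithm that outputs an $\alpha$-greedy sequence with probability at least $2/3$ uses $\Omega(n/k^3)$ bits whenever
\[
r\le \frac{c}{\alpha^2\log n}\,\min\Big\{k,\sqrt{\frac{kB}{\delta\log k}}\Big\}.
\]
\item[(b)] A deterministic algorithm finds an $\alpha$-greedy sequence while storing $O(k^2B)$ rows, in
\[
O\Big(1+\min\Big\{\frac k{\alpha^2},\frac1\alpha\sqrt{\frac{kB}\delta}\Big\}\Big)\text{ passes}.
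\]
\end{enumerate}
(See Sections~\ref{sec:algpivot}, \ref{sec:lbgreedy} and \ref{sec:lbexact}.)
\end{theorem}

The bounds match up to logarithmic factors when $\alpha\le\poly(\log n)$ or $B\ge k$. In particular, with the $\poly(n)$-bounded entries of \cite{MRWZ20}, the exact greedy rule takes $\tilde\Theta(k)$ passes and the $2$-greedy rule takes $\tilde\Theta(\sqrt k)$. For such entries and larger $\alpha$, we place the answer between $\sqrt k/\alpha^2$ and $\sqrt k/\alpha$, and we leave this gap open.

\paragraph{Adaptive sampling.}
The same hard matrices limit the range of $p$ for which adaptivity is cheap.

\begin{theorem}\label{thm:sampling}
Let $p\ge1$, and let $\mathcal D$ be the law of $k$ rounds of adaptive sampling with exponent $p$.
\begin{enumerate}
\item[(a)] An $r$-pass algorithm whose output is within total variation distance $1/3$ of $\mathcal D$ uses $\Omega(n/k^3)$ bits whenever
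\[
r\le \frac{c}{(nk)^{2/p}\log n}\,\min\Big\{k,\sqrt{\frac{kB}{\log k}}\Big\}.
\]
\item[(b)] With exact real arithmetic, distance $1/n$ can be achieved in $r$ passes while storing $(12\lceil k/r\rceil)^{p/2}\cdot O(k^3B\log^2n)$ rows.
\item[(c)] With exact real arithmetic, it can also be achieved in $O(\sqrt{kpB}+\log n)$ passes while storing $O(k+\log n)$ rows.
\end{enumerate}
(See Sections~\ref{sec:algsampling} and \ref{sec:lbgreedy}.)
\end{theorem}

Fix $p$ and let $B=\Theta(k\log k)$. Taking $n$ as large as (a) permits shows that $r$ passes need $\tilde\Omega((k/r)^{p/2}/k^4)$ bits, so the exponent $p/2$ in (b) is optimal. Now let $B=\Theta(\log n)$ and $n=k^C$. Then (a) says that $o(k^{C-3})$ bits force $\tilde\Omega(k^{1/2-2(C+1)/p})$ passes. Thus no bound $k^{1/2-\Omega(1)}$ can replace $\sqrt k$ in (c) for all fixed $p$.

\paragraph{Gaussian elimination.}
Suppose the first $k$ columns of $A$ are independent. A sequence of rows is an \emph{$\alpha$-threshold} sequence if eliminating columns $1,\dots,k$ with these pivots produces multipliers of magnitude at most $\alpha$. Partial pivoting is the case $\alpha=1$, and it is P-complete \cite{Vav89}. Communication-avoiding factorizations \cite{GDX11,DGGX15} save rounds by selecting many pivots in one tournament, and they give up the step-by-step guarantee. We show that some such loss is necessary.

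\begin{theorem}\label{thm:lu}
Let $\alpha\ge1$. An algorithm that outputs an $\alpha$-threshold sequence with probability at least $2/3$ in $r\le ck/(\alpha^2\log n)$ passes uses $\Omega(n/k^3)$ bits, even if all entries have magnitude at most $\sqrt k$. A deterministic algorithm finds such a sequence in $O(1+k/\alpha^2)$ passes while storing $O(k^2B)$ rows. (See Sections~\ref{sec:algpivot} and \ref{sec:lblu}.)
\end{theorem}

Our lower bounds are proved for two parties who split the rows, so they also bound the number of rounds in a distributed computation. They concern the pivot sequence itself. They do not apply to algorithms that may project away from noisy rows, or to objectives such as volume that can be approximated by other means.

\subsection{Techniques}
\paragraph{Addressing a row.}
We reduce from pointer chasing. The pivots that encode one pointer should make one row, out of very many, longer than all others by a factor $\alpha$. This takes $\Omega(\alpha^2)$ pivots, because a small core-set preserves the largest distance to every $\ell$-dimensional subspace within $O(\sqrt\ell)$. Each of those pivots must be singled out in turn, which suggests that the number of pivots has to grow geometrically with the length of the chain.

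We avoid this growth by letting the same $m\approx\alpha^2\log n$ pivots address all $m$ pivots of the next step. Eliminating one block of $m$ columns moves the contents of that block to the next one, through an orthogonal matrix determined by the current pointer. The rows for that pointer hold the inverse matrix, so they turn into the identity. Every other row keeps bounded norm and is spread evenly over the block, by the random sign argument of \cite{AC06}. This forces the pivots of Gaussian elimination. Scaling the columns geometrically forces the greedy pivots as well.

\paragraph{Why $\sqrt k$.}
A chain of $T$ pointers uses about $T$ scales. With short entries, each column can reach these scales only through about $T$ auxiliary pivots, so $k\approx T^2$. This loss is real. The product of the $k$ residuals of an integer matrix is at least $1$, so after $\sqrt k$ scales only $\tilde O(\sqrt k)$ pivots can remain. Our algorithms use thresholds or rejection sampling for the first scales and then find the few remaining pivots directly.

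\paragraph{Paper Organization.}
Section~\ref{sec:coreset} gives the core-set, and Section~\ref{sec:alg} derives the algorithms. Section~\ref{sec:lb} proves the lower bounds and can be read independently.

\subsection{Preliminaries}
Vectors are rows, $\|\cdot\|$ is the Euclidean norm, and $\log$ is to base $2$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polynomial in $\log n$. For a set $I$ of vectors, $\Vol(I)^2$ is their Gram determinant. It equals the product of their squared residuals in any order, and it is an integer if the vectors are integral. Every row of $A$ has norm at most $R:=2^{2B}$.

After $j$ steps of Gaussian elimination, the \emph{reduced form} of a row $a$ is the unique vector in $a+\spn(\text{pivots})$ that vanishes in the first $j$ columns. In an $\alpha$-threshold sequence, the next pivot must have a reduced entry in column $j+1$ whose magnitude is at least $1/\alpha$ times the largest one.

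\section{A Core-set for Distances to Subspaces}\label{sec:coreset}
Core-sets for distances to subspaces were built by local search in \cite{MIOR19} and by spectral spanners in \cite{IMOR20}. The streaming construction of \cite{WY22} uses online leverage scores \cite{CMP16} and an integer volume potential. Its distortion grows with the bit length of the input, which for our projected rows is about $kB$. We combine these ideas so that the bit length affects only the size.

For a set $S$ of vectors, write $\rho(S)=\min\{\ell,\rank S\}$ and $Z(S)=\sum_{I\subseteq S,\,|I|=\rho(S)}\Vol(I)^2$.

\begin{algorithm}[!htb]
\caption{Core-set with parameter $\ell$}\label{alg:core}
\begin{algorithmic}[1]
\State $Q\gets\emptyset$, $S\gets\emptyset$
\For{each arriving vector $v$}
\If{$\rho(S\cup\{v\})>\rho(S)$ or $Z(S\cup\{v\})>4Z(S)$}
\State Add $v$ to $Q$ and to $S$, and let $\rho=\rho(S)$.
\If{$|S|=2\ell+1$}
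\State Remove from $S$ the vector that leaves $\sum_{I\subseteq S,|I|=\rho}\Vol(I)^2$ largest.
\EndIf
\Else{} discard $v$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:core}
Suppose that for each $\rho\le\ell$, the nonzero squared volumes of $\rho$-subsets of the stream are within a factor $2^\Lambda$ of each other. Then $|Q|=O(\ell(\Lambda+\ell))$. Moreover, every discarded $v$ and every subspace $H$ of dimension less than $\ell$ satisfy
\[
\dist(v,H)^2\le12\ell\,\max_{q\in Q}\dist(q,H)^2 .
\]
\end{lemma}
\begin{proof}
Each $\rho$-subset of a $(2\ell+1)$-set avoids more than half of its elements. By averaging, a removal loses at most half of $Z$ and does not change $\rho$. Hence, while $\rho$ stays fixed, each kept vector at least doubles $Z(S)$. Since $Z(S)$ has at most $4^\ell$ terms, this happens at most $\Lambda+2\ell$ times for each $\rho$. This proves the size bound.

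Let $v$ be discarded while the working set is $S$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $G=\sum_{q\in S}q^\top q$, let $v_i$ be the coordinates of $v$ in an eigenbasis, and put $\tau=\sum_{j\ge\ell}\mu_j$. Write $e_\rho$ for the elementary symmetric polynomial, and $\mu^{(i)}$ for $\mu$ with its $i$th entry omitted. By Cauchy--Binet and the matrix determinant lemma,
\[
Z(S)=e_\rho(\mu),\qquad Z(S\cup\{v\})=e_\rho(\mu)+\sum_iv_i^2\,e_{\rho-1}(\mu^{(i)}).
\]
We claim that $\sum_iv_i^2/(\mu_i+\tau)\le3$, where terms with $v_i=0$ are omitted.

If $\rho<\ell$, then $\tau=0$ and $v\in\spn S$. Also $e_\rho(\mu)=\mu_ie_{\rho-1}(\mu^{(i)})$ whenever $\mu_i>0$, which gives the claim. Now suppose $\rho=\ell$. As in \cite{DRVW06}, every monomial of $e_\ell(\mu^{(i)})$ contains an index $j\ge\ell$, so
\[
e_\ell(\mu)=\mu_ie_{\ell-1}(\mu^{(i)})+e_\ell(\mu^{(i)})\le(\mu_i+\tau)\,e_{\ell-1}(\mu^{(i)}),
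\]
which again gives the claim.

By Cauchy--Schwarz, $\langle v,u\rangle^2\le3(uGu^\top+\tau)$ for every unit vector $u$. Put $\Sigma=\sum_{q\in S}\dist(q,H)^2$. If $u\perp H$ then $uGu^\top\le\Sigma$, and $\tau\le\Sigma$ by the Eckart--Young theorem. Thus $\dist(v,H)^2\le6\Sigma$. The lemma follows because $S\subseteq Q$ and $|S|\le2\ell$.
\end{proof}

\section{Algorithms}\label{sec:alg}
\subsection{Greedy and Threshold Pivoting}\label{sec:algpivot}

\begin{lemma}\label{lem:panel}
One pass storing $O(k^2B)$ rows extends an $\alpha$-greedy or an $\alpha$-threshold sequence by at least $\alpha^2/24$ pivots, or completes it.
\end{lemma}
\begin{proof}
If $\alpha^2<12$, find one exact pivot. Otherwise suppose that $j$ pivots are known, and let $\ell=\min\{\lfloor\alpha^2/12\rfloor,k-j\}$.

For the greedy rule, run Algorithm~\ref{alg:core} on the rows projected orthogonally to the known pivots. The squared volume of $\rho$ projected rows is the Gram determinant of those rows together with the pivots, divided by a fixed number. This determinant is an integer of size at most $R^{2k}$, so $\Lambda=O(kB)$. After the pass, take $\ell$ exact greedy steps within $Q$. At each step the new pivots span fewer than $\ell$ dimensions. By Lemma~\ref{lem:core}, the step is $\alpha$-greedy for $A$.

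For elimination, run Algorithm~\ref{alg:core} on the vectors in $\mathbb R^\ell$ formed by the reduced entries in columns $j+1,\dots,j+\ell$. Each minor of these vectors is, up to sign, a minor of $A$ divided by the determinant of the pivot block. So again $\Lambda=O(kB)$. Take $\ell$ steps of partial pivoting within $Q$. At each step, the entry being compared is a nonzero linear function of the vector in $\mathbb R^\ell$. Its magnitude is proportional to the distance from a hyperplane, so Lemma~\ref{lem:core} applies.
\end{proof}

This gives $O(1+k/\alpha^2)$ passes in Theorems~\ref{thm:greedy} and \ref{thm:lu}. The square-root bounds come from the following observation.

\begin{lemma}\label{lem:few}
If $k-t$ independent pivots have been picked and every residual is at most $R2^{-h}$, where $h>0$, then $t\le2kB/h$.
\end{lemma}
\begin{proof}
Complete the pivots to $k$ independent rows. Their volume is at least $1$ and at most $R^k2^{-ht}$.
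\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}(b)]
It remains to prove the second bound, for $\alpha>1$. Let $\tau=\lceil\sqrt{kB/\delta}/\alpha\rceil$. In pass $i=1,\dots,\tau$, pick each arriving row whose current residual is at least $R\alpha^{-i}$, and stop if $k$ rows have been picked.

Residuals never increase, so during pass $i$ they are all at most $R\alpha^{-(i-1)}$. Hence every pick is $\alpha$-greedy. Since $\log\alpha\ge\delta$, Lemma~\ref{lem:few} shows that at most $2kB/(\tau\delta)$ pivots remain after pass $\tau$. Lemma~\ref{lem:panel} finds them in $O(1+kB/(\tau\delta\alpha^2))=O(\tau)$ further passes.
\end{proof}

\subsection{Adaptive Sampling}\label{sec:algsampling}
For part (b) we turn sampling into maximization by random scaling, as in \cite{MRWZ20} and earlier $\ell_p$ samplers. We then peel core-sets as in \cite{AHY08}.

\begin{proof}[Proof of Theorem~\ref{thm:sampling}(b)]
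Each pass simulates $\ell=\lceil k/r\rceil$ rounds, or all remaining ones. Put $\gamma=(12\ell)^{p/2}$ and $L=\lceil48\gamma\ln n\rceil$. For each of these rounds separately, do the following during the pass.

Give row $i$ an independent rate-one exponential variable $E_i$. Except with probability $2n^{-4}$, all $E_i$ lie in $[n^{-5},5\ln n]$, and we ignore rows outside this range. Split the rows into $O(\log n)$ classes according to $\lfloor\log E_i\rfloor$. For each class, run $L$ copies of Algorithm~\ref{alg:core} in series on the projected rows, as in Lemma~\ref{lem:panel}. A row discarded by one copy is offered to the next. The total number of stored rows is $\gamma\cdot O(k^3B\log^2n)$.

After the pass, process the rounds in order. Let $w_i$ be the $p$th power of the current residual of row $i$, and let $W=\sum_iw_i$. These values are independent of the variables $E_i$ of the current round. Hence the row with the highest \emph{score} $w_i/E_i$ is an exact adaptive sample. We pick the stored row with the highest score, so it suffices to show that the true winner is stored.

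The top score has the law of $W/E$ for a rate-one exponential $E$. It is at least $W/(4\ln n)$ except with probability $n^{-4}$. Suppose that all $L$ copies discard the winner. By Lemma~\ref{lem:core}, each copy keeps a different row of the same class whose score is at least $1/(2\gamma)$ times the winner's. So $L$ rows have score at least $W/(8\gamma\ln n)$.

The number of such rows is a sum of independent indicators with mean at most $8\gamma\ln n$. By the Chernoff bound it reaches $L$ with probability at most $2^{-L}\le n^{-4}$. A union bound over the $k$ rounds completes the proof.
\end{proof}

Part (c) uses block rejection sampling, as in \cite{ETW24}. The new point is the bound on the number of blocks.

\begin{proof}[Proof of Theorem~\ref{thm:sampling}(c)]
In each pass, draw $L=4k+\lceil24\ln n\rceil$ independent candidates by weighted reservoir sampling, using the weights $w_i$ at the start of the pass. Then examine the candidates in order. Accept each with probability equal to its current weight divided by its weight at the start of the pass. An accepted candidate is an exact adaptive sample, and the first candidate is always accepted.

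As long as the total weight $W$ exceeds half of its value at the start of the pass, each candidate is accepted with probability more than $1/2$. So, except with probability $e^{-L/8}\le n^{-3}$, a pass either completes the sequence or halves $W$.

Initially $W\le nR^p$. After $\lceil\log n\rceil+\lceil\sqrt{kpB}\rceil$ passes, every residual is therefore at most $R2^{-\sqrt{kB/p}}$. By Lemma~\ref{lem:few}, at most $2\sqrt{kpB}$ pivots remain, and each further pass finds at least one. We abort if this budget of passes is exceeded, which has probability at most $1/n$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}
\subsection{Pointer Chasing}
Alice holds $f:[N]\to[N]$ and Bob holds $g:[N]\to[N]$. Put $f_t=f$ for odd $t$ and $f_t=g$ for even $t$. Define $x_1=1$ and $x_{t+1}=f_t(x_t)$. We use the following form of Yehudayoff's strengthening of a theorem of Nisan and Wigderson.

\begin{theorem}[\cite{NW93,Yeh20}]\label{thm:pc}
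Consider a public-coin protocol with at most $T-3$ messages, after which one player knows $x_T$ with probability at least $2/3$ on every input. Such a protocol communicates $\Omega(N/T)-O(T\log N)$ bits.
\end{theorem}

For the rest of the paper, set
\[
T=2r+2,\qquad N=\lfloor n/(2k)\rfloor .
\]
Since $r\ge1$ and $c$ is small, the hypotheses of our theorems imply that $k$ and $n$ exceed any fixed constant.

\begin{lemma}\label{lem:reduce}
Let $n\ge k^3$ and $T\le k/\ln n$. Suppose that Alice and Bob can use public coins to build an $n\times k$ matrix whose first rows are known to Alice and whose other rows are known to Bob. Suppose that for all $f,g$, the output of an $r$-pass, $s$-bit algorithm on this matrix reveals $x_T$ with probability at least $0.6$. Then $s=\Omega(n/k^3)$.
\end{lemma}
\begin{proof}
The players simulate the algorithm with $2r-1=T-3$ messages. A majority vote over $O(1)$ parallel copies raises the success probability to $2/3$. Theorem~\ref{thm:pc} gives $s\ge\Omega(N/T^2)-O(\log N)$, and $N/T^2\ge(n/k^3)(\ln n)^2/4$.
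\end{proof}

Each matrix below has full column rank $k_0\le k$ and at most $Nk+k_0$ rows. To make it $n\times k$, take its direct sum with the identity of order $k-k_0$ and add zero rows. A pivot in one summand does not affect the other, and $k$ pivots exhaust the rank. So the pivots in the first summand form a complete run of the same rule on that summand, with the correct law in the case of sampling. We therefore ignore this padding.

\subsection{The Hard Matrix and Gaussian Elimination}\label{sec:lblu}
Given a parameter $\gamma\ge1$, let $m$ be the least power of $4$ with $m\ge10^4\gamma^2\ln n$. Let $\kappa=Tm$, and assume $\kappa\le k$. Then $T\le k/\ln n$, as Lemma~\ref{lem:reduce} requires.

Let $U$ be an $m\times m$ Hadamard matrix divided by $\sqrt m$. For $2\le t\le T$ and $y\in[N]$, use the public coins to define
\[
\Phi_{t,y}=D_{t,y}U,
\]
where the $D_{t,y}$ are independent diagonal matrices of uniform random signs. Each $\Phi_{t,y}$ is orthogonal and has entries $\pm1/\sqrt m$. Write $\Phi_t=\Phi_{t,x_t}$.

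The matrix $X$ has $T$ blocks of $m$ columns. Its rows come in groups of $m$, and all unspecified entries are zero.
\begin{itemize}
\item Group $(1,1)$ has $I$ in block $1$ and $-\Phi_{2,f(1)}$ in block $2$.
\item For $2\le t\le T$ and $y\in[N]$, group $(t,y)$ has $\Phi_{t,y}^\top$ in block $t-1$. If $t<T$, it also has $-\Phi_{t+1,f_t(y)}$ in block $t+1$.
\end{itemize}
Alice knows the groups with odd $t$ and Bob knows the others. The matrix $\sqrt m\,X$ is integral, with entries of magnitude at most $\sqrt m$.

Let $a_1,\dots,a_\kappa$ be the rows of the groups $(1,x_1),\dots,(T,x_T)$, in order. The index of $a_\kappa$ reveals $x_T$.

Let $V$ be the $\kappa\times\kappa$ matrix with $I$ in each block $(t,t)$ and $-\Phi_{t+1}$ in each block $(t,t+1)$. It is unit upper triangular, and we write $V_i$ for its $i$th row. For $s<t$, block $(s,t)$ of $V^{-1}$ is $\Phi_{s+1}\cdots\Phi_t$. Hence all entries of $V^{-1}$ have magnitude at most $1$. For a row $a$ of $X$, let $\lambda(a)=aV^{-1}$, so that $a=\sum_i\lambda_i(a)V_i$.

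\begin{lemma}\label{lem:factor}
For every $j$ we have $\lambda_j(a_j)=1$, and $\lambda_i(a_j)=0$ for $i>j$. Moreover, for all fixed $f,g$, with probability at least $1-2n^{-2}$,
\[
|\lambda_j(a)|\le\theta:=7\sqrt{\frac{\ln n}m}\le\frac{0.07}\gamma\qquad\text{for all $j$ and all rows $a\ne a_j$.}
\]
\end{lemma}
\begin{proof}
Use superscripts for blocks. The equation $a=\lambda V$ reads
\[
\lambda^{(1)}=a^{(1)},\qquad\lambda^{(t)}=a^{(t)}+\lambda^{(t-1)}\Phi_t .
\]
Let $\mathbf e_i$ be the $i$th standard basis vector. For row $i$ of group $(1,1)$, we get $\lambda^{(1)}=\mathbf e_i$, and all later blocks vanish. For row $i$ of group $(t,y)$ with $t\ge2$, the blocks before $t-1$ vanish, and
\begin{align*}
\lambda^{(t-1)}&=\mathbf e_i\Phi_{t,y}^\top, &
\lambda^{(t)}&=\lambda^{(t-1)}\Phi_t,\\
\lambda^{(t+1)}&=\lambda^{(t)}\Phi_{t+1}-\mathbf e_i\Phi_{t+1,f_t(y)}, &
\lambda^{(s)}&=\lambda^{(s-1)}\Phi_s\quad(s>t+1),
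\end{align*}
as far as these blocks exist. The entries of $\lambda^{(t-1)}$ are $\pm1/\sqrt m$. If $y=x_t$, then $\lambda^{(t)}=\mathbf e_i$ and all later blocks vanish. This proves the first assertion, and the second one for the rows $a_j$.

Now let $y\ne x_t$. All blocks of $\lambda$ have norm at most $2$. For each $s\ge t$, the vector $v=\lambda^{(s-1)}$ is independent of $\Phi_s$. For $s=t$ this holds because $y\ne x_t$. For $s>t$ it holds because $v$ involves only matrices $D_{s',\cdot}$ with $s'<s$.

Given $v$, each entry of $v\Phi_s$ is a sum of independent random signs whose coefficients have squared sum at most $4/m$. By Hoeffding's inequality, its magnitude exceeds $\sqrt{32\ln n/m}$ with probability at most $2n^{-4}$. The extra term in block $t+1$ adds at most $1/\sqrt m$. A union bound over at most $n^2$ entries finishes the proof.
\end{proof}

The first assertion implies that, for every $j$,
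\begin{equation}\label{eq:span}
\spn(a_1,\dots,a_j)=\spn(V_1,\dots,V_j).
\end{equation}
In particular, $X$ always has full column rank.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lu}]
Take $\gamma=\alpha$. The bound on $r$ gives $\kappa\le k$. Assume the event of Lemma~\ref{lem:factor}, and suppose that the pivots so far are $a_1,\dots,a_{j-1}$.

By \eqref{eq:span}, the reduced form of a row $a$ is $\sum_{i\ge j}\lambda_i(a)V_i$. Its entry in column $j$ is $\lambda_j(a)$. This equals $1$ for $a_j$ and has magnitude less than $1/\alpha$ for all other rows. By induction, $a_1,\dots,a_\kappa$ is the only $\alpha$-threshold sequence. Apply Lemma~\ref{lem:reduce} to $\sqrt m\,X$.
\end{proof}

\subsection{Greedy Pivoting and Adaptive Sampling}\label{sec:lbgreedy}
Let $W$ be the diagonal matrix with entries $w_j=m^{\kappa-j}$.

\begin{lemma}\label{lem:force}
Assume the event of Lemma~\ref{lem:factor}. In the matrix $XW$, after the pivots $a_1W,\dots,a_{j-1}W$, the residual of $a_jW$ is more than $\gamma$ times the residual of every other row.
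\end{lemma}
\begin{proof}
By \eqref{eq:span}, the pivots span $K=\spn(V_1W,\dots,V_{j-1}W)$. Let $u$ be the $j$th column of $W^{-1}V^{-1}$. It is orthogonal to $K$, and its inner product with $a_jW$ is $\lambda_j(a_j)=1$. Since $V^{-1}$ is upper triangular with entries of magnitude at most $1$,
\[
\|u\|\le\sum_{i\le j}\frac1{w_i}\le\frac2{w_j}.
\]
So $a_jW$ has residual at least $w_j/2$.

Each $V_i$ is a basis vector plus a vector of norm at most $1$ supported on later columns. Hence $\|V_iW\|\le2w_i$. For a row $a\ne a_j$, the coefficients $\lambda_i(a)$ with $i\ge j$ have magnitude at most $\theta$, except possibly for one coefficient equal to $1$ at some $i>j$. Therefore
\[
\dist(aW,K)\le\sum_{i\ge j}|\lambda_i(a)|\cdot2w_i\le4\theta w_j+\frac{2w_j}m\le6\theta w_j<\frac{w_j}{2\gamma}.\qedhere
\]
\end{proof}

The integer matrix $\sqrt m\,XW$ has entries of magnitude less than $m^\kappa$. The next lemma trades long entries for extra pivots, using the familiar fact that a bidiagonal integer matrix can have an exponentially graded kernel.

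\begin{lemma}\label{lem:digits}
Let $M=2^{\lfloor B/2\rfloor}$. Let $Y$ be an integer matrix of full column rank with $\kappa$ columns and entries of magnitude less than $M^D$, where $\kappa D\le k$. There is an integer matrix of full column rank with $\kappa D$ columns and entries of magnitude at most $2^B$ that consists of an encoding of each row of $Y$ and of $\kappa(D-1)$ fixed \emph{auxiliary} rows. It has the following properties.
\begin{enumerate}
\item[(i)] As long as only auxiliary rows have been picked, each unpicked auxiliary row has residual more than $\sqrt k$ times that of any encoded row.
\item[(ii)] The projections of the encoded rows orthogonal to all auxiliary rows are an isometric copy of the rows of $Y$, scaled by a common factor.
\end{enumerate}
\end{lemma}
\begin{proof}
Replace each column by $D$ columns, indexed $0,\dots,D-1$. Encode an entry $v$ by digits $v_l$ with $|v_l|<M$ and $v=\sum_lv_lM^l$. For each original column, add the auxiliary rows
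\[
3k\,(M\mathbf e_l-\mathbf e_{l+1}),\qquad 0\le l\le D-2,
\]
supported on its $D$ new columns. Their entries are at most $3kM\le2^B$, because $B\ge2\log(3k)$.

By the triangle inequality, a combination of auxiliary rows with coefficient vector $z$ has norm at least $3k(M-1)\|z\|$. So each is at distance at least $3kM/2$ from the span of the others. Encoded rows have norm less than $M\sqrt k$. This proves (i).

Within each set of $D$ columns, the orthogonal complement of the auxiliary rows is spanned by $(1,M,\dots,M^{D-1})$. The inner product of this vector with the digits of $v$ is $v$. This proves (ii) and the claim about the rank.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge k^3$ and $\gamma\ge1$. For a sufficiently small constant $c'>0$, suppose that
\[
r\le\frac{c'}{\gamma^2\log n}\min\Big\{k,\sqrt{\frac{kB}{\log k}}\Big\}.
\]
Then $r$ passes require $\Omega(n/k^3)$ bits for each of the following tasks:
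\begin{enumerate}
\item[(i)] finding a $\gamma$-greedy sequence with probability at least $2/3$;
\item[(ii)] adaptive sampling within total variation distance $1/3$, for any $p$ with $\gamma^p\ge100nk$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:digits} to $Y=\sqrt m\,XW$ with $D=\lceil\kappa\log m/\lfloor B/2\rfloor\rceil$. The hypothesis gives $\kappa=O(c')\min\{k,\sqrt{kB/\log k}\}$. Hence
\[
\kappa D\le\kappa+O(\kappa^2\log k/B)\le k.
\]
Also $\gamma\le\sqrt m\le\sqrt k$.

Call a run \emph{intended} if it picks the auxiliary rows in some order and then the encodings of $a_1W,\dots,a_\kappa W$. Such a run reveals $x_T$. Assume the event of Lemma~\ref{lem:factor}. By Lemmas~\ref{lem:force} and \ref{lem:digits}, at each step of an intended run, every row that would leave the intended runs has residual less than $1/\gamma$ times the maximum.

So every $\gamma$-greedy sequence is intended. Adaptive sampling leaves the intended runs with probability at most $kn\gamma^{-p}\le1/100$. In both cases the algorithm reveals $x_T$ with probability at least $2/3-1/100-2n^{-2}\ge0.6$, and Lemma~\ref{lem:reduce} applies.
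\end{proof}

Taking $\gamma=(100nk)^{1/p}$ proves Theorem~\ref{thm:sampling}(a). Taking $\gamma=\alpha$ proves Theorem~\ref{thm:greedy}(a) for $\alpha>1+10^{-6}$, where $\delta$ is bounded below by a constant.

\subsection{Nearly Exact Greedy Pivoting}\label{sec:lbexact}
When $\alpha$ is close to $1$, a single pivot can address the next one, and the scale needs to drop by only a factor $1+O(\alpha-1)$ per pointer. The following theorem completes the proof of Theorem~\ref{thm:greedy}(a).

\begin{theorem}
Let $n\ge k^3$ and $1\le\alpha\le1+10^{-6}$. For a sufficiently small constant $c'>0$, an algorithm that finds an $\alpha$-greedy sequence with probability at least $2/3$ in
\[
r\le\frac{c'}{\log n}\min\Big\{k,\sqrt{\frac{kB}{\alpha-1}}\Big\}
\]
passes uses $\Omega(n/k^3)$ bits.
\end{theorem}
\begin{proof}
Let $\eps=\max\{\alpha-1,1/k\}\le10^{-6}$. Every $\alpha$-greedy sequence is $(1+\eps)$-greedy.

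\emph{Construction.} Let $w=\Theta(\log n)$ be a perfect square with $w\ge16\ln n$. By Hoeffding's inequality and a union bound, there are $N$ words in $[4]^w$ that pairwise agree in at most $w/2$ positions. Encode each symbol by its indicator vector, to obtain $z_1,\dots,z_N\in\{0,1\}^{4w}$. Define the unit vectors
\[
u_y=\frac{(\sqrt w,-z_y)}{\sqrt{2w}},\qquad v_y=\frac{(\sqrt w,z_y)}{\sqrt{2w}} .
\]
Then $\langle u_y,v_y\rangle=0$, while $\langle u_y,v_{y'}\rangle\ge1/4$ for $y\ne y'$. Also $\langle v_y,v_{y'}\rangle\ge1/2$ for all $y,y'$.

Let $h=\lfloor1/(8\sqrt\eps)\rfloor$ and $\eta=1/h$, so that $8\sqrt\eps\le\eta\le1/125$. Define integers $\rho_T=\lceil1/\eps\rceil$ and $\rho_t=\lceil(1+2\eps)\rho_{t+1}\rceil$. They satisfy
\[
1+2\eps\le\rho_t/\rho_{t+1}\le1+3\eps .
\]
Use blocks $0,\dots,T$ of $4w+1$ columns each. Row $(t,y)$ has $\rho_t\eta\,u_y$ in block $t-1$ and $\rho_t\,v_{f_t(y)}$ in block $t$. Layer $1$ consists of row $(1,1)$. For $2\le t\le T$, layer $t$ consists of the rows $(t,y)$ with $y\in[N]$. Write $b_t$ for row $(t,x_t)$.

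\emph{The run is forced.} Let $0\le t<T$. Suppose that the rows picked so far are $b_1,\dots,b_t$, together with some rows from layers at most $t-1$. We show that the next pick is $b_{t+1}$ or another row from those early layers.

The row $b_{t+1}$ is orthogonal to $b_t$, because $\langle u_{x_{t+1}},v_{x_{t+1}}\rangle=0$. Its support is disjoint from those of all other picked rows. So its residual is its full norm $\sigma=\rho_{t+1}\sqrt{1+\eta^2}$. All remaining competitors have residual less than $\sigma/(1+\eps)$:
\begin{itemize}
\item A row in a layer after $t+1$ has norm at most $\sigma/(1+2\eps)$.
\item Another row in layer $t+1$ has inner product at least $\rho_t\rho_{t+1}\eta/4$ with $b_t$. Its squared residual is therefore at most
\[
\sigma^2\Big(1-\frac{\eta^2}{16(1+\eta^2)^2}\Big)\le\sigma^2(1-3\eps)<\frac{\sigma^2}{(1+\eps)^2}.
\]
\item A row $a$ in layer $t$ has residual at most
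\[
\|a-b_t/2\|\le\rho_t\sqrt{3/4+9\eta^2/4}\le0.87\rho_t<\frac\sigma{1+\eps}.
\]
\end{itemize}
For $t=0$ only the first case occurs. A complete run cannot end while $b_{t+1}$ has positive residual. By induction, the first row picked from layer $T$ is $b_T$, which reveals $x_T$.

\emph{Short entries.} Multiply all rows by $h\sqrt{2w}$ to make them integral, and append an identity matrix to ensure full column rank. The new rows have norm $1$, so none of them can be picked before $b_T$.

The resulting matrix has $\kappa=O(T\log n)$ columns and entries of $O(\eps T+\log k)$ bits. Apply Lemma~\ref{lem:digits} with $D=O(1+\eps T/B)$. The bound on $r$ gives $\kappa D\le k$ and $T\le k/\ln n$. Every $(1+\eps)$-greedy sequence first picks the auxiliary rows and then proceeds as above. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\end{document}
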